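\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{example}[thm]{Example}
\newtheorem{remark}[thm]{Remark}
\numberwithin{equation}{section}
\def\P{\mathbb{P}}
\def\E{\mathbb{E}}
\def\I{\mathbf{1}}
\def\df{\mathrm{d}}
\def\A{\mathcal{A}}
\def\B{\mathcal{B}}
\def\K{\mathcal{K}}
\def\e{\varepsilon}
\def\wt{\widetilde}
\def\wh{\widehat}

\title{Powers and other nonlinear transformations of scale functions for spectrally negative L\'evy processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Scale functions are defined by a Laplace transform, and new ones are usually produced by operating on that transform. We show that one can also operate on their values. For every spectrally negative L\'evy process, every $q\ge0$ and every $\beta\in(0,1]$, the power $(W^{(q)})^\beta$ is again a scale function, possibly for a different $q$. If $q=0$ and the mean is nonnegative, the same holds for $F\circ W^{(0)}$ whenever $F(0)=0$, $F'>0$, $F''<0$ and $-F'/F''$ is concave. In particular, under the net profit condition, every real power $r\ge1$ of a ruin probability is a ruin probability. The proofs rest on a theorem about entrywise functions of bipotentials, a class of Green matrices of finite Markov chains. We show that a smooth infinitesimal entrywise map preserves this class exactly when the associated entropy tensorizes. The matrix theorem also extends Kingman's theorem on powers of renewal sequences, and it applies to two-sided L\'evy processes with bounded continuous resolvent densities.
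\end{abstract}

\section{Introduction}\label{sec:intro}

Let $X=(X_t)_{t\ge0}$ be a \emph{spectrally negative L\'evy process}: it has no positive jumps and is not the negative of a subordinator. A pure positive drift is allowed. Write $\P_x$ for its law when $X_0=x$, and
\[
\psi(\theta):=\log\E_0[e^{\theta X_1}]=c\theta+D\theta^2+\int_0^\infty\big(e^{-\theta z}-1+\theta z\I_{\{z\le1\}}\big)\,\nu(\df z),\qquad\theta\ge0,
\]
for its Laplace exponent. For $q\ge0$, let $\Phi(q)$ be the largest root of $\psi=q$. The \emph{$q$-scale function} $W^{(q)}$ is the continuous function on $[0,\infty)$ such that
\[
\int_0^\infty e^{-\theta x}W^{(q)}(x)\,\df x=\frac1{\psi(\theta)-q},\qquad\theta>\Phi(q).
\]
We call a function a \emph{scale function} if it equals $W^{(q)}$ for some process and some $q\ge0$.

These functions solve the exit problems of $X$. If $\tau_a^+$ and $\tau_0^-$ are the first passage times above $a>0$ and below $0$, then
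\begin{equation}\label{exit}
\E_x\big[e^{-q\tau_a^+}\I_{\{\tau_a^+<\tau_0^-\}}\big]=\frac{W^{(q)}(x)}{W^{(q)}(a)},\qquad0\le x\le a.
\end{equation}
Under the \emph{net profit condition} $\psi'(0+)>0$, abbreviated NPC, the ruin probability is
\begin{equation}\label{ruin}
R(x):=\P_x(\tau_0^-<\infty)=1-\psi'(0+)W^{(0)}(x).
\end{equation}
See Kyprianou \cite{k14} and Kuznetsov \emph{et al.} \cite{kkr} for these identities and their applications.

Closed forms are rare, and this has led to two lines of work. The first expands or approximates a given scale function. It includes the phase-type fitting of Egami and Yamazaki \cite{ey}, the convolution series of Behme \emph{et al.} \cite{bos}, the Laguerre series of Irie and Shimizu \cite{is}, and the matrix formulas of Angtuncio Hern\'andez and Peralta \cite{ap}. The second asks which functions are scale functions. Hubalek and Kyprianou \cite{hk} construct examples from subordinators with a nonincreasing L\'evy density. Kyprianou and Rivero \cite{kr} obtain conjugate pairs of concave scale functions, and Chazal \emph{et al.} \cite{ckp} introduce a transformation of the Laplace exponent.

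Our starting point is the compound geometric representation of Feng and Shimizu \cite{fs}, on which the expansion in \cite{is} is built. For paths of bounded variation under NPC, it says that $1-R$ is a compound geometric distribution function whose summands have a nonincreasing density. Like the constructions above, this describes scale functions through convolutions. The probabilities in \eqref{exit} and \eqref{ruin}, however, depend on their \emph{values}. For instance, $R^2$ is the probability that two independent copies of $X$ are both ruined. Is it the ruin probability of a single L\'evy process? More generally, for which $F$ is $F\circ W$ again a scale function? The convolution structure gives no hint, and even a complete Bernstein function $F$ can fail (Remark \ref{rem:sharp}).

We show that there is nevertheless an infinite-dimensional family of such maps. If $W$ is the $0$-scale function of a process with nonnegative mean, then $F\circ W$ is another one whenever
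\[
F(0)=0,\qquad F'>0,\qquad F''<0,\qquad -F'/F''\ \text{is concave}.
\]
No assumption is made on the regularity of $\nu$ or on the path variation. The examples include
\[
W^\beta\quad(0<\beta<1),\qquad\frac{W}{1+W},\qquad\log(1+W),\qquad1-e^{-W}.
\]
The statement about powers extends to every process and every $q\ge0$. Under NPC we also find that $R^r$ is a ruin probability for all $r\ge1$. Both ranges of exponents are sharp.

The closest earlier results concern positive powers of other objects. Kingman \cite{ki} proved that $(u_n^r)$ is a renewal sequence if $(u_n)$ is one and $r\ge1$. Chen \cite{ch} and Dellacherie \emph{et al.} \cite{dms09} proved that entrywise powers $r\ge1$ preserve inverse $M$-matrices. The exponential and related entrywise functions are studied in \cite{dms12}, and Brownian Green kernels in \cite{ddmsv}. The power and exponential cases of our matrix theorem should be credited to those authors. The fractional power of a scale function is not one of these cases: it corresponds to the entrywise map $u\mapsto1-(1-u)^\beta$.

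To our knowledge, the concavity criterion, its infinitesimal converse and the consequences for scale functions are new. The method is to deform the identity map into the desired one and follow the inverse of the transformed Green matrix. When a jump rate reaches zero, its derivative is a positive multiple of the deficit in the tensorization inequality of Lata{\l}a and Oleszkiewicz \cite{lo}. Hence the rate cannot become negative.

Section \ref{sec:rep} characterizes bounded scale functions by a family of matrices and introduces the admissible maps. Section \ref{sec:main} states the main theorems, first for scale functions and then for Markov chains and two-sided L\'evy processes. The auxiliary lemmas and the longer proofs are in the Appendix.

\begin{flushleft}{\bf\large Notation}\end{flushleft}
\begin{itemize}
\item $\wh V(\theta):=\int_0^\infty e^{-\theta x}V(x)\,\df x$ and $V(\infty):=\lim_{x\to\infty}V(x)$.
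\item For a matrix $U$ and a function $f$, we put $f[U]:=(f(U_{ij}))_{i,j}$.
\item $\langle\cdot,\cdot\rangle$ and $|\cdot|$ are the Euclidean inner product and norm on matrices.
\item $\K$ is the closed convex cone of square matrices, of a given size, with nonpositive off-diagonal entries and nonnegative row and column sums.
\item A \emph{Cram\'er--Lundberg process} is a positive drift minus a compound Poisson subordinator with nonzero rate. Under NPC its \emph{load} is $R(0)\in(0,1)$.
\end{itemize}

\section{Matrix representation of $q$-scale functions}\label{sec:rep}

\subsection{Reduction to nonnegative mean}

We use the following standard facts from \cite[Chapter 8]{k14} and \cite{kkr}. For $q\ge0$ put
\begin{equation}\label{tilt}
\gamma:=\Phi(q),\qquad W_\gamma(x):=e^{-\gamma x}W^{(q)}(x),\qquad b:=1/\psi'(\gamma+)\in(0,\infty].
\end{equation}
Then $W_\gamma$ is the $0$-scale function of the process with exponent $\psi(\gamma+\cdot)-q$, whose mean is $1/b\ge0$. It is nondecreasing, it is positive on $(0,\infty)$, and $W_\gamma(\infty)=b$. If $\gamma>0$, then $b<\infty$.

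Every scale function is log-concave on $(0,\infty)$. It is positive at $0$ exactly when the paths have bounded variation. In that case its right derivative at $0$ is finite exactly when $\nu$ is finite.

\subsection{Bipotentials and hitting probabilities}

\begin{defn}
A square matrix $U$ is a \emph{bipotential} if it is invertible and $M:=U^{-1}\in\K$.
\end{defn}

In this case $-M$ generates a transient Markov chain with Green matrix $U$. Therefore
\begin{equation}\label{basic}
M_{ii}>0,\qquad\det U>0,\qquad0\le U_{ij}\le U_{jj}.
\end{equation}
The next lemma is a standard fact of potential theory.

\begin{lemma}\label{lem:hit}
Let $Y$ be a real L\'evy process. Let $\zeta$ be an independent exponential time; if $|Y_t|\to\infty$ a.s., we also allow $\zeta=\infty$. For distinct points $x_0,\dots,x_n$, the matrix
\[
H_{ij}:=\P_{x_i}(Y_t=x_j\text{ for some }0\le t<\zeta)
\]
is a bipotential.
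\end{lemma}

\begin{proof}
Record the successive points $x_j$ visited before $\zeta$, ignoring returns to the current one. This gives a Markov chain with a substochastic matrix $P$. A c\`adl\`ag path makes only finitely many such moves in bounded time. So the chain terminates a.s.\ and visits the same points $x_j$ as $Y$.

Its Green matrix $G=(I-P)^{-1}$ satisfies $G_{ij}=H_{ij}G_{jj}$. Hence $H^{-1}=\operatorname{diag}(G_{jj})(I-P)$ has nonpositive off-diagonal entries and nonnegative row sums. The corresponding matrix for $-Y$ is $H^\top$, which gives the column sums.
\end{proof}

For a bounded nondecreasing function $V$, a mesh $h>0$ and an integer $n\ge2$, define
\begin{equation}\label{UV}
U^{V,h,n}_{ij}:=V(\infty)-V((i-j)h)\I_{\{i>j\}},\qquad0\le i,j\le n.
\end{equation}
These matrices allow us to recognize a scale function from its values.

\begin{lemma}\label{lem:char}
Let $V$ be bounded, continuous and nondecreasing on $[0,\infty)$, and positive on $(0,\infty)$. Then $V$ is the $0$-scale function of a process satisfying NPC if and only if every matrix $U^{V,h,n}$ is a bipotential.
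\end{lemma}

\begin{proof}
See Section \ref{pf:char}.
\end{proof}

\subsection{Admissible functions}

\begin{defn}
Let $0<b\le\infty$. Consider functions that are continuous on $[0,b]\cap\mathbb R$, vanish at $0$, and are of class $C^2$ on $(0,b)$.
\begin{itemize}
\item $\A(b)$ consists of those $F$ for which $F'>0$, $F''<0$ and $-F'/F''$ is concave on $(0,b)$.
\item $\B(b)$ consists of those $f$ for which $f'>0$, $f''>0$ and $f'/f''$ is concave on $(0,b)$.
\end{itemize}
\end{defn}

For $b<\infty$, the two classes correspond to each other through
\begin{equation}\label{reflect}
f(u)=F(b)-F(b-u).
\end{equation}
Concavity of $f'/f''$ is the classical condition for convexity of the mean $f^{-1}(\E f(\cdot))$; see \cite[Theorem 106]{hlp}.

Let $\beta,p\in(0,1)$, $s,t>0$ and $r>1$. The class $\A(\infty)$ contains
\[
w^\beta,\qquad\log(1+tw),\qquad1-(1+tw)^{-s},\qquad1-e^{-tw},
\]
and $\B(1)$ contains
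\begin{equation}\label{pgf}
u^r,\qquad1-(1-u)^\beta,\qquad\frac{(1-p)u}{1-pu},\qquad\frac{e^{tu}-1}{e^t-1},\qquad\frac{\log(1-pu)}{\log(1-p)}.
\end{equation}
For all of these the ratio of derivatives is affine. In general, every positive concave function $v$ gives a member of $\A(b)$ through $F'=\exp(-\int\df w/v)$, provided $F'$ is integrable at $0$.

\section{Nonlinear transformations: Main theorems}\label{sec:main}

\subsection{Scale functions and ruin probabilities}

\begin{thm}\label{thm:W}
Let $X$ be any spectrally negative L\'evy process, let $q\ge0$, and define $\gamma$, $W_\gamma$ and $b$ by \eqref{tilt}. Let $F\in\A(b)$ and $V:=F\circ W_\gamma$.
\begin{itemize}
\item[(a)] $V$ is the $0$-scale function of a spectrally negative L\'evy process with Laplace exponent $1/\wh V$ and mean $1/V(\infty)\ge0$.
\item[(b)] For every $\eta\in[0,\gamma]$, the function $e^{\eta x}V(x)$ is the $\wt q$-scale function of a spectrally negative L\'evy process for some $\wt q\ge0$. If $0<\eta<\gamma$, then $\wt q>0$.
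\end{itemize}
\end{thm}

\begin{proof}
See Section \ref{pf:W}.
\end{proof}

\begin{cor}\label{cor:power}
For every spectrally negative L\'evy process, every $q\ge0$ and every $\beta\in(0,1]$, the function $(W^{(q)})^\beta$ is a scale function.

Suppose moreover that $q>0$, or that $q=0$ and $\psi'(0+)\ge0$. Then there is a spectrally negative L\'evy process $\wt X$, with passage times $\wt\tau$, such that
\[
\E_x\big[e^{-q\wt\tau_a^+}\I_{\{\wt\tau_a^+<\wt\tau_0^-\}}\big]=\Big(\E_x\big[e^{-q\tau_a^+}\I_{\{\tau_a^+<\tau_0^-\}}\big]\Big)^\beta
\]
for all $a>0$ and $0\le x\le a$.
\end{cor}

\begin{proof}
For $\beta<1$, apply Theorem \ref{thm:W} with $F(w)=w^\beta$ and $\eta=\beta\gamma$. If $\gamma=0$, the second assertion follows from (a) and \eqref{exit}. If $q>0$, then $\wt q>0$. Multiplying the new exponent by $q/\wt q$ gives a process whose $q$-scale function is a constant multiple of $(W^{(q)})^\beta$.
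\end{proof}

For example, the scale function $x$ of Brownian motion is mapped to $x^\beta$, which belongs to a stable process of index $1+\beta$. Corollary \ref{cor:power} extends this passage to every spectrally negative process.

\begin{cor}\label{cor:ruin}
Suppose NPC, and let $f\in\B(1)$ with $f(1)=1$. Then $f\circ R$ is the ruin probability of a spectrally negative L\'evy process satisfying NPC. If $X$ is a Cram\'er--Lundberg process with load $\rho$, then the new process is a Cram\'er--Lundberg process with load $f(\rho)$.
\end{cor}

\begin{proof}
The function $F(w)=1-f(1-w/b)$ belongs to $\A(b)$, and $V=F\circ W^{(0)}=1-f\circ R$ has limit $1$. The first assertion follows from Theorem \ref{thm:W}(a) and \eqref{ruin}. In the Cram\'er--Lundberg case $W^{(0)}(0)\in(0,b)$. Thus $V(0)=1-f(\rho)\in(0,1)$ and $V'(0+)<\infty$. So the new process has bounded variation and a finite, nonzero L\'evy measure.
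\end{proof}

\begin{remark}
The ruin probability of a Cram\'er--Lundberg process is the tail of the stationary waiting time in an M/G/1 queue with the same load. The functions in \eqref{pgf}, with $r$ an integer, are generating functions of positive integer random variables $N$. Then $f\circ R$ is the tail of the minimum of $N$ independent waiting times.

Thus the minimum of $d$ independent copies of an M/G/1 waiting time with load $\rho<1$ is an M/G/1 waiting time with load $\rho^d$. In particular, it is compound geometric and infinitely divisible. The class is also preserved when the number of copies is geometric, logarithmic or zero-truncated Poisson. Taking $f(u)=1-(1-u)^{1/d}$ shows that every M/G/1 waiting time is distributed as the maximum of $d$ independent copies of another one.
\end{remark}

\begin{example}
Let $X_t=ct-N_t$, where $N$ is a Poisson process of rate $\lambda\le c$. Then
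\begin{equation}\label{fixed}
W^{(0)}(x)=\frac1c\sum_{0\le k\le x}\frac{(-\lambda(x-k)/c)^k}{k!}\,e^{\lambda(x-k)/c}.
\end{equation}
Every power $\beta\in(0,1]$ of \eqref{fixed} is a scale function. These powers are strictly convex on $[0,1]$, so they lie outside the concave classes of \cite{kr}.

For a family with an explicit exponent, take $\psi(\theta)=2\theta-1+9/(3+\theta)^2$, which has Erlang claims. Partial fractions give $R(x)=\frac25e^{-3x/2}-\frac1{15}e^{-4x}$. For each real $r\ge1$, the function $1-R^r$ is therefore the $0$-scale function of a Cram\'er--Lundberg process with load $3^{-r}$. The binomial series gives its exponent $\wt\psi$:
\[
\frac1{\wt\psi(\theta)}=\frac1\theta-\frac{(2/5)^r}{\theta+3r/2}\;{}_2F_1\Big(-r,s;s+1;\frac16\Big),\qquad s=\frac{2\theta+3r}5.
\]
\end{example}

\begin{remark}\label{rem:sharp}
The restrictions above cannot simply be dropped.
\begin{itemize}
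\item[(i)] For $\beta>1$, $x^\beta$ is not a scale function. Its reciprocal Laplace transform is a multiple of $\theta^{1+\beta}$, whereas Laplace exponents are $O(\theta^2)$ at infinity.
\item[(ii)] The function \eqref{fixed} is exponential on $[0,1]$. Log-concavity of $F\circ W^{(0)}$ thus forces $y\mapsto\log F(e^y)$ to be concave on the corresponding range. This fails for $F(w)=1-(1-w/b)^r$ with $0<r<1$ and $\lambda<c$, since this $F$ is a power series with positive coefficients. So the range $r\ge1$ for $R^r$ is sharp.
\item[(iii)] The same test fails for the complete Bernstein function $F(w)=w+w/(1+w)$ and a suitable $\lambda=c$. Indeed, $wF'(w)/F(w)$ is less than $1$ and tends to $1$ at infinity.
\item[(iv)] For general $F$, one cannot replace $W_\gamma$ by $W^{(q)}$. Take $\psi(\theta)=\theta^2-\theta$, so that $W^{(0)}(x)=e^x-1$, and put $V=W^{(0)}/(1+W^{(0)}/4)$. Then $V$ is bounded, and $\theta^2\wh V(\theta)=1+1/(2\theta)+o(1/\theta)$ as $\theta\to\infty$. A bounded scale function has $q=0$ and positive mean, so its $\theta^2\wh V(\theta)$ is nondecreasing. Hence $V$ is not a scale function.
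\end{itemize}
\end{remark}

\subsection{Markov chains and two-sided L\'evy processes}

Theorem \ref{thm:W} is derived from the following result, which does not involve one-sided jumps or translation invariance.

\begin{thm}\label{thm:U}
Let $f\in\B(b)$, and let $U$ be a bipotential with entries in $[0,b]$. Then $f[U]$ is a bipotential, and
\begin{equation}\label{det}
\frac{\det f[U]}{\prod_if(U_{ii})}\ge\frac{\det U}{\prod_iU_{ii}}.
\end{equation}
\end{thm}

\begin{proof}
See Section \ref{pf:U}.
\end{proof}

The concavity condition is exact at the infinitesimal level. Say that a function $g$ on $[0,\infty)$ is a \emph{preserver} if $g[U]$ is a bipotential for every bipotential $U$.

\begin{thm}\label{thm:conv}
Let $\Gamma\in C^2([0,\infty))$ with $\Gamma(0)=0$. The following are equivalent.
\begin{itemize}
\item[(a)] There are preservers $g_t$, $t>0$, such that $g_t(u)=u+t\Gamma(u)+o(t)$ as $t\downarrow0$, for each $u\ge0$.
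\item[(b)] Either $\Gamma$ is linear, or $\Gamma''>0$ and $1/\Gamma''$ is concave on $(0,\infty)$.
\end{itemize}
\end{thm}

\begin{proof}
See Section \ref{pf:conv}.
\end{proof}

Kingman's theorem \cite{ki} is the case $f(u)=u^r$ of the next corollary.

\begin{cor}
Let $(u_n)_{n\ge0}$ be a renewal sequence, possibly defective, and let $f\in\B(1)$ with $f(1)=1$. Then $(f(u_n))_{n\ge0}$ is a renewal sequence.
\end{cor}

\begin{proof}
A sequence with $u_0=1$ is a renewal sequence exactly when all the triangular matrices $(u_{j-i}\I_{\{j\ge i\}})_{0\le i,j\le n}$ are bipotentials. Indeed, the entries of the inverse above the diagonal are the negatives of the interarrival probabilities. Now apply Theorem \ref{thm:U}.
\end{proof}

\begin{thm}\label{thm:two}
Let $Y$ be a real L\'evy process, with jumps of either sign, and let $q>0$. Suppose that the resolvent measure $\int_0^\infty e^{-qt}\P_0(Y_t\in\df x)\,\df t$ has a bounded continuous density $u$. For every $f\in\B(u(0))$, the function $f\circ u$ is the $\wt q$-resolvent density of a real L\'evy process, where $1/\wt q=\int f(u(x))\,\df x$.
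\end{thm}

\begin{proof}
See Section \ref{pf:two}.
\end{proof}

\begin{remark}
We do not determine all maps that preserve scale functions. Theorem \ref{thm:conv} is a converse for bipotentials and for maps close to the identity. It does not assert that $F\in\A(b)$ is necessary in Theorem \ref{thm:W}. Also, the new process is identified through its exponent $1/\wh V$. We do not have a pathwise construction of it from $X$.
\end{remark}

\bigskip
\noindent{\bf\Large Appendix}
\appendix

\section{Auxiliary lemmas}

\subsection{On entropies}

Let $\xi$ and $\eta$ be independent random variables with finitely many values. For $Z=Z(\xi,\eta)$, put
\[
\mathcal D_\Gamma(Z):=\E\Gamma(Z)-\E\Gamma(\E[Z\mid\xi])-\E\Gamma(\E[Z\mid\eta])+\Gamma(\E Z).
\]
The inequality $\mathcal D_\Gamma\ge0$ is the \emph{tensorization} of the entropy $\mathcal H(Y):=\E\Gamma(Y)-\Gamma(\E Y)$. Lemma \ref{lem:ent} is due to Lata{\l}a and Oleszkiewicz \cite{lo}; see Chafa\"\i\ \cite{cf} for the converse used in Section \ref{pf:conv}. We include the short proofs of both.

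\begin{lemma}\label{lem:ent}
Let $\Gamma$ be of class $C^2$ on an open interval $J$, with $\Gamma''>0$ and $1/\Gamma''$ concave. Then $\mathcal D_\Gamma(Z)\ge0$ whenever $Z$ takes values in $J$.
\end{lemma}

\begin{proof}
Regard $\mathcal H$ as a functional of functions $Y$ of $\eta$. Its second derivative in a direction $Y_1$ is
\begin{equation}\label{hess}
\E[Y_1^2\Gamma''(Y)]-(\E Y_1)^2\Gamma''(\E Y).
\end{equation}
By the Cauchy--Schwarz and Jensen inequalities,
\[
(\E Y_1)^2\le\E[Y_1^2\Gamma''(Y)]\,\E[1/\Gamma''(Y)]\le\E[Y_1^2\Gamma''(Y)]/\Gamma''(\E Y).
\]
So $\mathcal H$ is convex. Writing $\E_\xi$ for the average over $\xi$, we obtain
\begin{equation}\label{jensen}
\mathcal D_\Gamma(Z)=\E_\xi\mathcal H(Z(\xi,\cdot))-\mathcal H(\E_\xi Z(\xi,\cdot))\ge0.
\end{equation}
\end{proof}

\subsection{On perturbations of a bipotential}

Let $U$ be a bipotential with inverse $M$. Add a cemetery index $\partial$ and put $U_{\partial l}=U_{k\partial}=0$ for all $k,l$, including $\partial$. Define independent random indices $\xi_i$ and $\eta_j$ by
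\[
\P(\xi_i=k)=-\frac{M_{ik}}{M_{ii}}\quad(k\ne i),\qquad\P(\eta_j=l)=-\frac{M_{lj}}{M_{jj}}\quad(l\ne j),
\]
with the remaining mass on $\partial$. This is possible because $M\in\K$. The identities $MU=UM=I$ become
\begin{equation}\label{harm}
M_{ii}(U_{il}-\E U_{\xi_il})=\delta_{il},\qquad M_{jj}(U_{kj}-\E U_{k\eta_j})=\delta_{kj}.
\end{equation}

\begin{lemma}\label{lem:tan}
Let $\Gamma$ be defined on an interval containing $0$ and the entries of $U$, with $\Gamma(0)=0$. Put $B:=-M\,\Gamma[U]\,M$.
\begin{itemize}
\item[(a)] If $i\ne j$ and $M_{ij}=0$, then $B_{ij}=-M_{ii}M_{jj}\,\mathcal D_\Gamma(U_{\xi_i\eta_j})$.
\item[(b)] If $\Gamma$ is convex and a row or column sum of $M$ vanishes, then the corresponding sum of $B$ is nonnegative.
\item[(c)] If $\Gamma$ is convex, then $\operatorname{tr}(M\Gamma[U])\ge\sum_i\Gamma(U_{ii})/U_{ii}$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Write $\xi=\xi_i$ and $\eta=\eta_j$. Since $\Gamma(0)=0$,
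\[
-B_{ij}=M_{ii}M_{jj}\big(\Gamma(U_{ij})-\E\Gamma(U_{\xi j})-\E\Gamma(U_{i\eta})+\E\Gamma(U_{\xi\eta})\big).
\]
The condition $M_{ij}=0$ means that $\xi\ne j$ and $\eta\ne i$ a.s. For $Z=U_{\xi\eta}$, equation \eqref{harm} therefore gives $\E[Z\mid\xi]=U_{\xi j}$, $\E[Z\mid\eta]=U_{i\eta}$ and $\E Z=U_{ij}$.

(b) Let $m_l\ge0$ be the row sums of $M$, and suppose $m_i=0$. Then
\[
\sum_jB_{ij}=M_{ii}\sum_{l\ne i}m_l\big(\E\Gamma(U_{\xi_il})-\Gamma(U_{il})\big)\ge0
\]
by \eqref{harm} and Jensen's inequality. For columns, apply this to $U^\top$.

(c) For $0\le y\le U_{ii}$, convexity and $\Gamma(0)=0$ give
\[
\Gamma(U_{ii})-\Gamma(y)\ge(U_{ii}-y)\,\Gamma(U_{ii})/U_{ii}.
\]
By \eqref{basic} we may take $y=U_{\xi_ii}$. Take expectations, multiply by $M_{ii}$ and use \eqref{harm}. The result is $(M\Gamma[U])_{ii}\ge\Gamma(U_{ii})/U_{ii}$.
\end{proof}

\subsection{On Laplace exponents}

\begin{lemma}\label{lem:cm}
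Let $V$ be continuous and nondecreasing on $[0,\infty)$ and positive on $(0,\infty)$, with $\wh V(\theta)<\infty$ for all $\theta>0$. Then $V$ is the $0$-scale function of a process with nonnegative mean if and only if $(1/\wh V)''$ is completely monotone on $(0,\infty)$. The mean is then $1/V(\infty)$.
\end{lemma}

\begin{proof}
Necessity follows from $\psi''(\theta)=2D+\int z^2e^{-\theta z}\nu(\df z)$.

Conversely, put $\wt\psi=1/\wh V$. By Bernstein's theorem, $\wt\psi''(\theta)=\int_{[0,\infty)}e^{-\theta z}\mu(\df z)$ for a measure $\mu$. Since $\theta\wh V(\theta)\to V(\infty)$ as $\theta\downarrow0$, the convex function $\wt\psi$ satisfies $\wt\psi(0+)=0$ and $\wt\psi'(0+)=1/V(\infty)$. Integrating twice gives
\begin{equation}\label{LK}
\wt\psi(\theta)=\frac{\theta}{V(\infty)}+\frac{\mu(\{0\})}2\theta^2+\int_{(0,\infty)}(e^{-\theta z}-1+\theta z)\frac{\mu(\df z)}{z^2}.
\end{equation}
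The integral is finite, so $\wt\nu(\df z):=z^{-2}\mu(\df z)$ integrates $z\wedge z^2$. Thus \eqref{LK} is a L\'evy--Khintchine formula. As $\wt\psi>0$ on $(0,\infty)$, the process is not the negative of a subordinator, and $V$ is its $0$-scale function.
\end{proof}

\section{Proofs of the main results}

\subsection{Proof of Theorem \ref{thm:U}}\label{pf:U}

We may take $b<\infty$. Suppose first that $f$ is of class $C^2$ on an open interval $J\supset[0,b]$, with $f'>0$, $f''>0$ and $v:=f'/f''$ concave on $J$.

\emph{Step 1: the deformation.} For $t\in[0,1]$ and $u\in J$, put
\[
f_t(u):=\int_0^uf'(y)^t\,\df y.
\]
Then $f_0(u)=u$ and $f_1=f$. Define $\Gamma_t$ on the open interval $f_t(J)$ by $\Gamma_t(f_t(u))=\partial_tf_t(u)$. We have $\Gamma_t(0)=0$ and
\[
\Gamma_t'(f_t(u))=\log f'(u),\qquad\frac1{\Gamma_t''(f_t(u))}=v(u)f'(u)^t>0.
\]
The last expression is locally Lipschitz. Its derivative with respect to the variable $f_t(u)$ equals $v'(u)+t$ almost everywhere, and this is nonincreasing. Hence $1/\Gamma_t''$ is concave, and Lemma \ref{lem:ent} applies to every $\Gamma_t$.

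Put $U_t:=f_t[U]$, so that $\dot U_t=\Gamma_t[U_t]$. While $U_t$ is invertible, its inverse $M_t$ solves
\[
\dot M_t=B(t,M_t),\qquad B(t,M):=-M\,\Gamma_t[M^{-1}]\,M.
\]

\emph{Step 2: local invariance.} We use the classical argument for flow-invariant sets; compare \cite{br}. Suppose that $U_{t_0}$ is a bipotential and $t_0<1$. Near $(t_0,M_{t_0})$, the field $B$ is defined and is Lipschitz in $M$, uniformly in $t$.

Let $(t,M)$ lie in this neighbourhood, with $M\in\K$. If an off-diagonal entry of $M$ vanishes, the same entry of $B(t,M)$ is nonpositive, by Lemmas \ref{lem:tan}(a) and \ref{lem:ent}. If a row or column sum of $M$ vanishes, the same sum of $B(t,M)$ is nonnegative, by Lemma \ref{lem:tan}(b). Since $\K$ is polyhedral, $B(t,M)$ belongs to the tangent cone of $\K$ at $M$.

Let $\Pi$ be the Euclidean projection onto $\K$, and put $d(t):=|M_t-\Pi M_t|^2$. The matrix $M_t-\Pi M_t$ belongs to the normal cone at $\Pi M_t$. For $t$ close to $t_0$ it follows that
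\begin{align*}
d'(t)&=2\langle M_t-\Pi M_t,\,B(t,M_t)\rangle\\
&\le2\langle M_t-\Pi M_t,\,B(t,M_t)-B(t,\Pi M_t)\rangle\le Cd(t).
\end{align*}
As $d(t_0)=0$, Gronwall's lemma shows that $U_t$ is a bipotential on a right neighbourhood of $t_0$.

\emph{Step 3: no degeneration.} On any interval where $U_t$ is a bipotential, Lemma \ref{lem:tan}(c) gives
\[
\frac{\df}{\df t}\log\det U_t=\operatorname{tr}(M_t\Gamma_t[U_t])\ge\frac{\df}{\df t}\sum_i\log f_t(U_{ii}).
\]
So if $U_t$ is a bipotential for all $t<t_1$, then $\det U_{t_1}>0$. Since $\K$ is closed, $U_{t_1}$ is a bipotential too. Together with Step 2, this shows that $U_t$ is a bipotential for all $t\in[0,1]$. Integrating the last inequality gives \eqref{det}.

\emph{Step 4: general $f\in\B(b)$.} For small $\e>0$, the function
\[
f^\e(u):=f(\e b+(1-2\e)u)-f(\e b)
\]
satisfies the assumptions made at the start of the proof. Moreover $f^\e[U]\to f[U]$ as $\e\downarrow0$. Inequality \eqref{det} passes to the limit, so $f[U]$ is invertible. Its inverse is a limit of elements of $\K$, and hence lies in $\K$. \qed

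\subsection{Proof of Theorem \ref{thm:conv}}\label{pf:conv}

Assume (b) and put $g_t(u)=\int_0^ue^{t\Gamma'(y)}\,\df y$. This has the required expansion. It is either linear with positive slope, or it belongs to $\B(\infty)$ because $g_t'/g_t''=1/(t\Gamma'')$. So (a) follows from Theorem \ref{thm:U}.

Assume (a). Take positive probability vectors $(\mu_1,\mu_2)$ and $(\lambda_1,\lambda_2)$ and a positive $2\times2$ array $Z$. On six states $i,k_1,k_2,l_1,l_2,j$, let $M=\e(I-P)$, where the only nonzero entries of $P$ are
\[
P_{ik_m}=\mu_m,\qquad P_{k_ml_{m'}}=\e Z_{mm'},\qquad P_{l_{m'}j}=\lambda_{m'}.
\]
For small $\e>0$, the matrix $M$ lies in $\K$, and it is invertible because $P$ is nilpotent. Its inverse $U$ satisfies $U_{k_ml_{m'}}=Z_{mm'}$. The indices $\xi_i$ and $\eta_j$ have laws $\mu$ and $\lambda$, and $M_{ij}=0$. Now
\[
(g_t[U])^{-1}=M-tM\Gamma[U]M+o(t),
\]
and the $(i,j)$ entry on the left is nonpositive. Lemma \ref{lem:tan}(a) yields $\mathcal D_\Gamma(Z)\ge0$.

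By the identity in \eqref{jensen}, $\mathcal H$ is therefore convex on positive random variables on any two-point probability space. So \eqref{hess} is nonnegative for such $Y$ and all $Y_1$.

Taking $Y$ constant and $Y_1$ nonzero with mean zero gives $\Gamma''\ge0$. Suppose $\Gamma''(y_0)=0$ for some $y_0>0$. Let $Y$ take the value $y_0$ and another value, and put $Y_1=\I_{\{Y=y_0\}}$. Then $\Gamma''(\E Y)\le0$. Since $\E Y$ can be any positive number other than $y_0$, the function $\Gamma$ is linear. Otherwise $\Gamma''>0$ on $(0,\infty)$. The choice $Y_1=1/\Gamma''(Y)$ then gives $\E[1/\Gamma''(Y)]\le1/\Gamma''(\E Y)$, which is the required concavity. \qed

\subsection{Proof of Lemma \ref{lem:char}}\label{pf:char}

Suppose that $V$ is the $0$-scale function of a process $X$ satisfying NPC. This process drifts to $+\infty$ and has no positive jumps. So it hits every point above its starting point. From $x>y$, it hits $y$ exactly when it visits $(-\infty,y]$. By \eqref{ruin} and the continuity of $V$, this has probability $1-V(x-y)/V(\infty)$. Thus $U^{V,h,n}/V(\infty)$ is the matrix of Lemma \ref{lem:hit} for the points $0,h,\dots,nh$, and it is a bipotential.

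For the converse, fix $h$. Put $w_k=V(kh)$ for $k\ge1$ and $w_k=0$ for $k\le0$. Define $(p_l)$ by the identity of formal power series
\begin{equation}\label{recip}
\Big(\sum_{l\ge0}p_lz^l\Big)\Big(\sum_{k\ge0}w_{k+1}z^k\Big)=1.
\end{equation}
Let $M$ be the inverse of $U^{V,h,n}$, and put $m_l=-M_{n-1,n-l}$ for $0\le l\le n$. Then $m_l\ge0$ for $l\ne1$. The last column of $U^{V,h,n}$ is constant, so $\sum_lm_l=0$. Multiplying row $n-1$ of $M$ by column $n-1-k$ of $U^{V,h,n}$ now gives
\[
\sum_{l=0}^km_lw_{k+1-l}=\delta_{k0},\qquad0\le k\le n-1.
\]
Hence $p_l=m_l$ for $l\le n-1$, and $\sum_{l\le n-1}p_l=-m_n\le0$. As $n$ is arbitrary, we have $p_l\ge0$ for $l\ne1$ and $\sum_l|p_l|<\infty$.

Thus \eqref{recip} holds for $|z|<1$. For $\operatorname{Re}\theta>0$ we obtain
\[
\psi_h(\theta):=\Big(h\sum_{k\ge1}V(kh)e^{-\theta kh}\Big)^{-1}=\frac1h\sum_{l\ge0}p_le^{\theta(1-l)h}.
\]
The only possibly negative coefficient, $p_1$, disappears on differentiation. So
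\[
e^{-\theta h}\psi_h''(\theta)=h\sum_{l\ne1}(l-1)^2p_le^{-\theta lh}
\]
is completely monotone.

As $h\downarrow0$, the Riemann sums converge to $\wh V$ locally uniformly in the right half-plane, and $\wh V>0$ on $(0,\infty)$. Therefore $\psi_h\to1/\wh V$ on $(0,\infty)$, together with all derivatives. It follows that $(1/\wh V)''$ is completely monotone. Lemma \ref{lem:cm} completes the proof, the mean being $1/V(\infty)>0$. \qed

\subsection{Proof of Theorem \ref{thm:W}}\label{pf:W}

Write $W=W_\gamma$.

\emph{Part (a) for $b<\infty$.} Define $f\in\B(b)$ by \eqref{reflect}. The matrices $U^{W,h,n}$ are bipotentials by Lemma \ref{lem:char}, and their entries lie in $[0,b]$. Since $F(0)=0$, definition \eqref{UV} gives
\[
f[U^{W,h,n}]=U^{V,h,n}.
\]
These are bipotentials by Theorem \ref{thm:U}. Lemmas \ref{lem:char} and \ref{lem:cm} now give (a).

\emph{Part (a) for $b=\infty$.} Here $q=\gamma=0$ and $\psi'(0+)=0$. Let $W_\e$ be the $0$-scale function for the exponent $\psi(\theta)+\e\theta$. Comparing Laplace transforms gives
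\[
W(x)-W_\e(x)=\e\int_{[0,x]}W_\e(x-y)\,W(\df y),
\]
where $W(\df y)$ includes the atom $W(0)$ at the origin. Thus $0\le W-W_\e\le\e W^2$.

Each $W_\e$ is bounded. By the first case, $V_\e:=F\circ W_\e$ has $(1/\wh V_\e)''$ completely monotone. Moreover $V_\e\to V$ pointwise, and concavity of $F$ gives $V_\e\le V\le C(1+W)$. Hence $\wh V_\e\to\wh V$ locally uniformly in the right half-plane. So $(1/\wh V)''$ is completely monotone, and Lemma \ref{lem:cm} applies.

\emph{Part (b).} We may assume $\gamma>0$, so $b<\infty$. Under the law with exponent $\psi(\gamma+\cdot)-q$, we have $\E_0[e^{-\gamma X_t}]=e^{-qt}\le1$. Thus $e^{-\gamma X}$ is a supermartingale. Its maximal inequality and \eqref{ruin} give $1-W(x)/b\le e^{-\gamma x}$. Concavity gives $F(w)\ge F(b)w/b$, and therefore
\[
1-V(x)/V(\infty)\le e^{-\gamma x}.
\]
Consequently $k(\theta):=\int_{[0,\infty)}e^{-\theta x}V(\df x)$ is analytic for $\operatorname{Re}\theta>-\gamma$ and positive on $(-\gamma,\infty)$. The exponent $\wt\psi(\theta)=1/\wh V(\theta)=\theta/k(\theta)$ thus extends analytically to a neighbourhood of $(-\gamma,\infty)$. The extension is negative on $(-\gamma,0)$.

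The Laplace transform of a positive measure is singular at its abscissa of convergence \cite[Chapter II, Theorem 5b]{wi}. Applied to $\wt\psi''$, this shows that \eqref{LK} converges and remains valid for $\theta>-\gamma$. By monotone convergence it is also finite at $-\gamma$, with $\wt\psi(-\gamma)\le0$.

For $\eta\in[0,\gamma]$, put $\wt q:=-\wt\psi(-\eta)\ge0$. This is positive if $0<\eta<\gamma$. By the Esscher transformation, $\theta\mapsto\wt\psi(\theta-\eta)+\wt q$ is the exponent of a spectrally negative L\'evy process. Its $\wt q$-scale function has Laplace transform $1/\wt\psi(\theta-\eta)$ for $\theta>\eta$. It therefore equals $e^{\eta x}V(x)$. \qed

\subsection{Proof of Theorem \ref{thm:two}}\label{pf:two}

Let $T_x$ be the hitting time of $x$. Under our hypothesis, $u(0)>0$ and $\E_0[e^{-qT_x}]=u(x)/u(0)$; see \cite[Section II.5]{be}. In particular, $u(x)<u(0)$ for $x\ne0$.

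The strong Markov property gives $u(x)u(0)\ge u(x+y)u(-y)$. By continuity at $0$, there is a $\delta>0$ such that
\begin{equation}\label{harnack}
u(x+y)\le2u(x)\qquad\text{for all $x$ and all $|y|\le\delta$}.
\end{equation}
Put $g=f\circ u$. Convexity of $f$ gives $g\le Cu$. By \eqref{harnack}, the sequence $g_k:=g(kh)$, $k\in\mathbb Z$, is summable for $0<h\le\delta$. By dominated convergence,
\begin{equation}\label{riemann}
h\sum_kg_ke^{\mathrm i\omega kh}\longrightarrow\chi(\omega):=\int e^{\mathrm i\omega x}g(x)\,\df x\qquad(h\downarrow0),
\end{equation}
locally uniformly in $\omega\in\mathbb R$.

Fix $h$. By Lemma \ref{lem:hit} and Theorem \ref{thm:U}, the matrix $(g_{j-i})_{|i|,|j|\le n}$ is a bipotential. Let $m^{(n)}$ be row $0$ of its inverse, extended by zero. Then
\[
\sum_km_k^{(n)}g_{j-k}=\delta_{0j}\qquad(|j|\le n).
\]
The case $j=0$ gives $m_0^{(n)}(g_0-\max_{k\ne0}g_k)\le1$, and the bracket is positive. Thus $\sum_k|m_k^{(n)}|\le2m_0^{(n)}$ is bounded in $n$.

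Take a subsequence converging pointwise to some $m$. Then $m_k\le0$ for $k\ne0$, and $m$ is summable. Since $g_k\to0$ as $|k|\to\infty$, we have $\sum_km_kg_{j-k}=\delta_{0j}$ for all $j$. Taking Fourier series gives
\[
\Big(h\sum_kg_ke^{\mathrm i\omega kh}\Big)^{-1}=q_h+\Psi_h(\omega),
\]
where
\[
q_h:=\Big(h\sum_kg_k\Big)^{-1},\qquad\Psi_h(\omega):=\frac1h\sum_{k\ne0}|m_k|(1-e^{\mathrm i\omega kh}).
\]
Each $\Psi_h$ is the characteristic exponent of a compound Poisson process.

By \eqref{riemann}, $q_h\to\wt q$, and for small $h$ the functions $\Psi_h$ are uniformly bounded near $0$. The square root of the modulus of a characteristic exponent is subadditive. So they are uniformly bounded on every compact set, and $\chi$ has no zeros. Hence $\Psi_h$ converges pointwise to the continuous function $\Psi:=1/\chi-\wt q$. By L\'evy's continuity theorem, $\Psi$ is the characteristic exponent of a L\'evy process. The $\wt q$-resolvent measure of this process has Fourier transform $1/(\wt q+\Psi)=\chi$, so its density is $g$. \qed

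\end{document}
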